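# POINTWISE CONVERGENCE OF KERNEL DENSITY ESTIMATES AND ABSOLUTE CONTINUITY

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Suppose that $X_1,X_2,\dots$ are drawn independently from an arbitrary distribution function $F$ on the line. Consider Rosenblatt's estimate [12],
$$f_n(x)=(na_n)^{-1}\sum_{i=1}^n k((x-X_i)/a_n),$$
where $\int k=1$ and the positive bandwidths $a_n$ tend to zero. Nadaraya [10] gave conditions under which $f_n$ converges uniformly, with probability one, to a uniformly continuous density. Schuster [14], [15] proved a converse for nonnegative kernels: a uniform limit of $f_n$ can only be the uniformly continuous derivative of $F$. He removes the discrete and singular parts of $F$ by evaluating the estimate at points that move with $n$ ([14], Lemmas 3.8 and 3.9). This step uses uniformity, and we ask whether uniformity is needed. Say that the *pointwise converse* holds for $k$ and $\{a_n\}$ if $F$ must be absolutely continuous whenever $f_n(x)$ is bounded in probability at each fixed $x$.

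If $k$ is nonnegative and bounded away from zero near the origin, then $Ef_n$ dominates a multiple of a difference quotient of $F$, and de la Vallée Poussin's theorem on infinite derivatives applies. Every kernel of order higher than two, however, changes sign. A singular distribution might then cancel itself at each point of its support. We show that this can happen, and that it depends on how the bandwidths are spaced.

In Sections 2 and 3 the kernel may have either sign and need not be symmetric. It is bounded, continuous almost everywhere, Lipschitz at the origin, and $O(|u|^{-1-\delta})$ at infinity for some $\delta>0$. If $a_{n+1}/a_n\to1$ and $\inf na_n>0$, then the pointwise converse holds if and only if $k(0)\ne0$. When $k(0)=0$, only atoms can go undetected, provided $k$ does not vanish almost everywhere on one side of the origin. Under this proviso and $na_n/\log n\to\infty$ we prove more. For $0<\alpha\le 1$ and $F$-almost every $x$ that is not an atom, $\limsup a_n^{1-\alpha}|f_n(x)|$ is almost surely comparable to the upper $\alpha$-dimensional density of $F$ at $x$, with constants depending only on $k$.

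Section 4 treats other bandwidths. For every $\rho>1$ we find a smooth kernel with $k(0)>0$, and a continuous singular $F$, such that almost surely $f_n(x)\to0$ for all $x$ when $a_n$ is $n^{-1/5}$ rounded to a power of $\rho$. We then consider symmetric continuous kernels of bounded variation and compact support. For these, the pointwise converse holds for all bandwidths with $\inf na_n>0$ if and only if $k$, regarded as a pair potential, is superstable in the sense of Ruelle [13].

The closest earlier work known to us on kernels of variable sign is that of Jensen and Krishna [5]. They recover from such convolutions the atoms of a measure and its $\alpha$-dimensional derivatives where these exist and are finite, and they give integral criteria for the absolutely continuous part. Bounding the convolutions from above by the upper density is elementary. The bound from below is standard for positive kernels (see [3] for the Poisson kernel), but we have not found it without positivity. We obtain it by the blow-up method of Marstrand [7] and Preiss [11]. The limit measures are analogues of the symmetric measures that Mattila [8] introduced for odd singular kernels; see also [4]. The idea of studying such a measure through a regular function that vanishes on its support appears in [6].

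**2. Measures annihilated by a kernel.** In this section and the next, $k$ is a real Borel function satisfying the following conditions for some $A,\delta>0$.

(i) $k$ is continuous almost everywhere and $\int k=1$.

(ii) $|k(u)|\le A(1+|u|)^{-1-\delta}$ for all $u$.

(iii) $|k(u)-k(0)|\le A|u|$ for all $u$.

Until Theorem 3.6 we also assume:

(iv) $k$ does not vanish almost everywhere on $(0,\infty)$, nor on $(-\infty,0)$.

Condition (iv) is automatic if $k(0)\neq0$ or if $k$ is symmetric. The normal, Cauchy and uniform kernels satisfy all four conditions, as do the usual polynomial and Gaussian kernels of higher order.

Measures are nonnegative and finite on bounded sets, and $C$ denotes a constant that may change from line to line. We write
$$B(x,r)=[x-r,x+r],\qquad k_a*\nu(x)=\int k((x-y)/a)\,d\nu(y).$$
A measure $\nu$ has *linear growth* if $\nu(B(0,R))\le CR$ for $R\ge1$. For such a measure, (ii) gives
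$$\int_{|u|>R}|k|\,d\nu\le C'R^{-\delta}\qquad(R\ge1),\tag{1}$$
where $C'$ depends only on $C$, $A$ and $\delta$. Call $x$ a *null point* of $\nu$ if $k_a*\nu(x)=0$ for almost every $a>0$. Say that $k$ *annihilates* $\nu$ if every point of the support of $\nu$ is a null point.

A sequence of measures $\sigma_j$ is a *null sequence* for $k$ if there are Borel sets $S_j$ and positive numbers $\epsilon_j\to0$ with the following properties.

(a) $\sigma_j(B(0,R))\le CR$ for $R\ge1$, with $C$ independent of $j$.

(b) $\sigma_j$ has no atom in $S_j$, and $\sigma_j(B(0,R)\setminus S_j)\to0$ for each $R$.

(c) Every interval $[t,(1+\epsilon_j)t]$ with $0<t\le1/\epsilon_j$ contains an $a$ such that $|k_a*\sigma_j|\le\epsilon_j$ on $S_j$.

By (a), a null sequence has a vaguely convergent subsequence, and the limit has linear growth. Our aim is to show that the limit is zero.

**Lemma 2.1.** *Let a null sequence $\sigma_j$ converge vaguely to $\nu$. If $x_j\in S_j$ and $x_j\to x$, then $x$ is a null point of $\nu$. In particular, $k$ annihilates $\nu$.*

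*Proof.* The set $D$ of discontinuities of $k$ has Lebesgue measure zero and does not contain $0$. By Fubini's theorem, $\nu\{y:(x-y)/a\in D\}=0$ for almost every $a>0$. Fix such an $a$, and use (c) to choose $t_j\to a$ with $k_{t_j}*\sigma_j(x_j)\to0$.

The images of $\sigma_j$ under $y\mapsto(x_j-y)/t_j$ have linear growth uniformly in $j$. They converge vaguely to the image of $\nu$ under $y\mapsto(x-y)/a$, which gives no mass to $D$. In view of (1), the integrals of $k$ converge, so $k_a*\nu(x)=0$.

Finally, by (b), each neighborhood of a point of the support of $\nu$ meets $S_j$ for all large $j$. ∎

**Lemma 2.2.** *The support of a finite measure annihilated by $k$ has at most one point.*

*Proof.* If $\nu$ is such a measure, Fubini's theorem gives
$$\iint k((x-y)/a)\,d\nu(x)\,d\nu(y)=0\quad\text{for almost every }a>0.\tag{2}$$
Letting $a\to\infty$, we obtain $k(0)\nu(\mathbb R)^2=0$. So we may suppose that $k(0)=0$.

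Then $h(t)=k(e^t)+k(-e^t)$ is $O(e^{-|t|})$, and $\int h(t)e^t\,dt=1$. The Fourier transform of $h$ is therefore analytic near the real axis, with isolated zeros. Let $\tau$ be the image under $\log(x-y)$ of the restriction of $\nu\times\nu$ to $\{x>y\}$. Equation (2) says that $\int h(t-s)\,d\tau(t)=0$ for almost every $s$. Thus the Fourier transform of $\tau$ vanishes on a dense set, and $\tau=0$. ∎

**Lemma 2.3.** *A vague limit of a null sequence has no atoms.*

*Proof.* Suppose that $\sigma_j\to\nu$ and $\nu\{z\}=w>0$. By (b), there are $\eta_j\to0$ such that $\sigma_j(S_j\cap B(z,\eta_j))>w/2$ for large $j$. Choose $u_j\le v_j$ in $S_j\cap B(z,\eta_j)$ with $\sigma_j([u_j,v_j])>w/2$. The number $d_j=v_j-u_j$ tends to zero, and it is positive because $S_j$ contains no atom.

Let $\sigma_j'$ and $S_j'$ be the images of $\sigma_j$ and $S_j$ under $y\mapsto(y-u_j)/d_j$. Since $u_j$ is bounded and eventually $d_j\le1$, properties (a), (b) and (c) are inherited. Let $\nu'$ be a vague limit of a subsequence of $\sigma'_j$. Then
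$$\nu'([0,1])\ge w/2,\qquad \nu'(\mathbb R)\le\sup_j\sigma_j(B(z,1))<\infty.$$
By Lemmas 2.1 and 2.2, $\nu'$ is a positive mass at a single point $t$.

Both $0$ and $1$ belong to every $S_j'$, so both are null points of $\nu'$. One of them, say $x$, differs from $t$. Then $k((x-t)/a)=0$ for almost every $a>0$, contrary to (iv). ∎

We next smooth the kernel away from the origin. Put
$$K(u)=\int_0^\infty k(u/t)\,\theta(t)\,dt/t,$$
where $\theta$ is a smooth probability density supported in $(1/2,2)$. Then $K$ satisfies (i)–(iii), with a different $A$. We concentrate $\theta$ so near $1$ that $K$, being close to $k$ in $L^1$, satisfies (iv) too. The preceding lemmas therefore apply to $K$.

For $u>0$ we have $K(\pm u)=\int_0^\infty k(\pm v)\theta(u/v)\,dv/v$. Hence $K$ is smooth off the origin, and for $m\ge1$,
$$u^mK^{(m)}(u)=\int_0^\infty k(u/t)\,t^{m-1}\theta^{(m)}(t)\,dt .$$
Since $\int t^{m-1}\theta^{(m)}(t)\,dt=0$, conditions (ii) and (iii) give
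$$|u^mK^{(m)}(u)|\le C\min(|u|,|u|^{-1-\delta})\qquad(u\ne0,\ m=1,2,3).\tag{3}$$
If $k$ annihilates $\nu$, then $K_a*\nu=0$ on the support of $\nu$ for *every* $a>0$.

**Lemma 2.4.** *Let $\nu$ be a measure of linear growth, without atoms, that is annihilated by $k$. Then there are $\beta\in(0,1)$ and $C$ such that $\nu(B(x,r))\le Cr^\beta$ for $|x|\le1$ and $0<r\le1$.*

*Proof.* Otherwise, for each $j\ge2$ there are $|x_j|\le1$ and $s_j\in(0,1]$ with $\nu(B(x_j,s_j))>js_j^{1/j}$. Let $r_j$ maximize $r^{-1/j}\nu(B(x_j,r))$ on $[s_j,1]$, and put $w_j=\nu(B(x_j,r_j))$. Then $jr_j^{1/j}<w_j\le\nu(B(0,2))$, so $r_j\to0$ and $r_j\le w_j$.

Let $\sigma_j$ be the image of $\nu/w_j$ under $y\mapsto(y-x_j)/r_j$. We have $\sigma_j(B(0,1))=1$, and
$$\sigma_j(B(0,R))\le R^{1/j}\quad(1\le R\le1/r_j),\qquad \sigma_j(B(0,R))\le CRr_j/w_j\le CR\quad(R>1/r_j).$$
So $\sigma_j$ is a null sequence for $K$, with $S_j$ the support of $\sigma_j$, and every vague limit point has total mass one. By Lemmas 2.1 and 2.2 such a limit is a point mass. This contradicts Lemma 2.3. ∎

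**Lemma 2.5.** *A measure of linear growth, without atoms, that is annihilated by $k$ is zero.*

*Proof.* Suppose that the support $S$ of such a measure $\nu$ is not empty. It has no isolated point. It also contains no interval, because $a^{-1}K_a*\nu$ vanishes on $S$ and, by (i) and (ii), converges vaguely to $\nu$ as $a\to0$.

Repeated bisection of an interval of positive measure, keeping the heavier half, yields a point $x_0\in S$ with $\limsup_{r\to0}\nu(B(x_0,r))/r>0$. We translate so that $x_0=0$, and take $\beta$ from Lemma 2.4.

For $m=2,3$ and $0<p<1$ set
$$c_m^\pm(p)=\int_0^\infty K^{(m)}(\pm v)\,v^{m-p-1}\,dv .$$
By (3), these integrals extend analytically to $0<\operatorname{Re}p<1$. Neither $c_2^+$ nor $c_2^-$ vanishes identically. If one did, uniqueness for the Mellin transform would make $K$ affine on a half-line, hence zero there by (ii), contrary to (iv). Fix $p\in(1-\beta,1)$ with $c_2^+c_2^-\ne0$. Integration by parts gives
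$$c_3^\pm=\mp(2-p)\,c_2^\pm .$$
We can therefore fix $m\in\{2,3\}$ so that $c_m^+$ and $c_m^-$ are nonzero and have the same sign.

Now define
$$G(u)=\int_0^1K(u/a)\,a^{p-1}\,da,\qquad W(x)=\int G(x-y)\,d\nu(y).$$
The function $G$ is continuous and $O((1+|u|)^{-1-\delta})$. By Fubini's theorem, $W=0$ on $S$. For $u>0$ and $l=1,2,3$,
$$G^{(l)}(\pm u)=u^{p-l}\int_u^\infty K^{(l)}(\pm v)\,v^{l-p-1}\,dv.\tag{4}$$
Thus $|G^{(l)}(u)|\le C\min(|u|^{p-l},|u|^{-1-\delta-l})$. It follows that $W$ is three times continuously differentiable off $S$, with $W^{(l)}=G^{(l)}*\nu$ there.

Lemma 2.4 and a dyadic decomposition give, uniformly for $|x|\le1$ and $r\le1$,
$$\int_{B(x,r)}|G'(x-y)|\,d\nu(y)\le Cr^{\beta+p-1}.$$
As $\beta+p>1$, the function $G'*\nu$ is a uniform limit of continuous functions on $[-1,1]$. Since $G$ is absolutely continuous, $W$ is a primitive of $G'*\nu$. So $W$ is continuously differentiable on $(-1,1)$. Because $S$ has no isolated point,
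$$W=W'=0\quad\text{on }S\cap(-1,1).\tag{5}$$

By (4) and the choice of $m$, there are $\eta,c>0$ such that, on the whole set $0<|u|<\eta$, the function $G^{(m)}$ has one sign and $|G^{(m)}(u)|\ge c|u|^{p-m}$. The contribution of $\{y:|x-y|\ge\eta\}$ to $G^{(m)}*\nu(x)$ is bounded for $|x|\le1$. On the other hand,
$$\int_{0<|x-y|<\eta}|x-y|^{p-m}\,d\nu(y)$$
is infinite at $x=0$, because $m-p>1$ and $\limsup\nu(B(0,r))/r>0$. By Fatou's lemma it tends to infinity as $x\to0$. Hence there is an open interval $J$, with $0\in J\subset(-1,1)$, such that $W^{(m)}$ has no zero in $J\setminus S$.

The set $S\cap J$ has more than one point and contains no interval. So the complement of $S$ has a component $(u,v)$ with $u,v\in S\cap J$. By (5) and Rolle's theorem, $W'$ vanishes at $u$, at $v$, and at a point between them. Then $W''$ has two zeros in $(u,v)$, and $W'''$ has one. This is a contradiction for either value of $m$. ∎

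The conclusion of this section will be used in the following quantitative form.

**Theorem 2.6.** *There is an $\epsilon\in(0,1)$, depending only on $k$, such that no measure $\sigma$ and Borel set $S$ have all three of the following properties.*

(a′) *$\sigma(B(0,1))=1$, and $\sigma(B(0,R))\le2R$ for $R\ge1$.*

(b′) *$\sigma$ has no atom in $S$, and $\sigma(B(0,1/\epsilon)\setminus S)\le\epsilon$.*

(c′) *Every interval $[t,(1+\epsilon)t]$ with $0<t\le1/\epsilon$ contains an $a$ such that $|k_a*\sigma|\le\epsilon$ on $S$.*

*Proof.* Examples for $\epsilon=1/2,1/3,\dots$ would form a null sequence. A vague limit point would give mass at least one to $B(0,1)$, yet it would be zero by Lemmas 2.1, 2.3 and 2.5. ∎

**3. A necessary and sufficient condition when $a_{n+1}/a_n\to1$.** Let $\mu$ be the probability measure determined by $F$, so that $Ef_n=a_n^{-1}k_{a_n}*\mu$. For $0<\alpha\le1$ put
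$$D_\alpha(x)=\limsup_{r\to0}r^{-\alpha}\mu(B(x,r)).$$
We use two classical facts ([9], Chapter 2). First, $\mu$-almost every point $x$ of a Borel set $\Lambda$ is a density point, meaning that $\mu(B(x,r)\setminus\Lambda)=o(\mu(B(x,r)))$ as $r\to0$. Second, $D_1>0$ almost everywhere for $\mu$, and $D_1=\infty$ almost everywhere for the singular part of $\mu$.

With $\epsilon$ from Theorem 2.6, consider the spacing condition
$$a_n\le(1+\epsilon)a_{n+1}\quad\text{for all large }n.\tag{6}$$
It holds, whatever the kernel, when $a_{n+1}/a_n\to1$.

**Lemma 3.1.** *There is a constant $C_k$, depending only on $k$, such that for every $x$,*
$$\limsup_{a\to0}a^{-\alpha}\,|k|_a*\mu(x)\le C_kD_\alpha(x).$$

*Proof.* By (ii),
$$|k|_a*\mu(x)\le A\mu(B(x,a))+A\sum_{i\ge0}2^{-i(1+\delta)}\mu(B(x,2^{i+1}a)).$$
If $D_\alpha(x)<\infty$, then $r^{-\alpha}\mu(B(x,r))$ is bounded on $(0,\infty)$. We may then divide by $a^\alpha$ and take upper limits term by term. ∎

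**Lemma 3.2.** *There is a constant $c_k>0$, depending only on $k$, with the following property. If (6) holds, then for $\mu$-almost every $x$ that is not an atom,*
$$\limsup_{n\to\infty}a_n^{1-\alpha}|Ef_n(x)|\ge c_kD_\alpha(x).$$

*Proof.* Take $c_k=\epsilon^2/4$, and suppose the assertion fails. Then there are $T>0$ and $N$ for which the Borel set
$$\Lambda=\{x:\ \mu\{x\}=0,\ \ D_\alpha(x)>T/c_k,\ \ |k_{a_n}*\mu(x)|\le Ta_n^\alpha\text{ for all }n\ge N\}$$
has positive measure. Let $x_0\in\Lambda$ be a density point, and put $q(r)=r^{-\alpha}\mu(B(x_0,r))$.

There is an $r_0>0$ such that, for some arbitrarily small $r$,
$$q(r)>T/c_k\quad\text{and}\quad q(t)\le2q(r)\ \text{ for } r\le t\le r_0.\tag{7}$$
Indeed, if $D_\alpha(x_0)$ is finite, choose $r_0$ so that $q\le\frac32D_\alpha(x_0)$ on $(0,r_0]$, and take $q(r)$ close to $D_\alpha(x_0)$. If it is infinite, take $r_0=1$, let $r$ maximize $q$ on $[s,1]$ to within a factor of two, and let $s\to0$.

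Let $\mu_0$ be the restriction of $\mu$ to $B(x_0,r_0)$, and let $\Lambda_0=\Lambda\cap B(x_0,r_0/2)$. On $\Lambda_0$ we have $|k_a*(\mu-\mu_0)|\le A(2a/r_0)^{1+\delta}$. Hence, for all large $n$,
$$|k_{a_n}*\mu_0|\le2Ta_n^\alpha\quad\text{on }\Lambda_0.\tag{8}$$

For a small $r$ satisfying (7), let $\sigma$ and $S$ be the images of $\mu_0/\mu(B(x_0,r))$ and $\Lambda_0$ under $y\mapsto(y-x_0)/r$. Property (a′) follows from (7). Property (b′) holds for small $r$, by (a′) and because $x_0$ is a density point.

To check (c′), let $0<t\le1/\epsilon$, and let $n$ be the last index with $a_n\ge tr$. This index tends to infinity as $r\to0$, uniformly in $t$. By (6), $a=a_n/r$ lies in $[t,(1+\epsilon)t]$. By (7) and (8), on $S$ we have
$$|k_a*\sigma|\le 2Ta^\alpha/q(r)\le2c_k\cdot(2/\epsilon)=\epsilon .$$
This contradicts Theorem 2.6. ∎

**Lemma 3.3.** *Fix $x$, put $Z_n=a_n^{1-\alpha}f_n(x)$, and suppose that $\inf na_n>0$.*

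(A) *If $Z_n$ is bounded in probability, then $EZ_n^2$ is bounded.*

(B) *With probability one, $\limsup|Z_n|\ge\limsup|EZ_n|$.*

(C) *If $na_n/\log n\to\infty$ and $D_\alpha(x)<\infty$, then $Z_n-EZ_n\to0$ with probability one.*

*Proof.* The variable $Z_n$ is a sum of $n$ independent terms of modulus at most $A/(na_n^\alpha)=O(1)$. Suppose its variance tended to infinity along a subsequence. Lindeberg's theorem would then give $P\{|Z_n|\le M\}\to0$ along that subsequence, for every $M$. So under the hypothesis of (A) the variances are bounded. Chebyshev's inequality then shows that the means are bounded, which proves (A).

By the Hewitt–Savage law, $\limsup|Z_n|$ is almost surely a constant $\ell$, which we may assume finite. For $\eta>0$ we have $P\{|Z_n|>\ell+\eta\}\to0$ and
$$|EZ_n|\le\ell+\eta+\bigl(EZ_n^2\cdot P\{|Z_n|>\ell+\eta\}\bigr)^{1/2}.$$
Thus (B) follows from (A).

Under the hypotheses of (C), Lemma 3.1 gives $\operatorname{Var}Z_n=O(1/(na_n^\alpha))$. Bernstein's inequality yields $P\{|Z_n-EZ_n|>\eta\}\le2\exp(-cna_n^\alpha)$ with $c>0$ independent of $n$. These bounds are summable. ∎

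The three lemmas together give the following theorem.

**Theorem 3.4.** *Suppose that $k$ satisfies* (i)–(iv), *that (6) holds, and that $na_n/\log n\to\infty$. Let $F$ be arbitrary and $0<\alpha\le1$. Then, for $\mu$-almost every $x$ that is not an atom, with probability one,*
$$c_kD_\alpha(x)\le\limsup_{n\to\infty}a_n^{1-\alpha}|f_n(x)|\le C_kD_\alpha(x).$$
*For the left inequality, $na_n/\log n\to\infty$ may be weakened to $\inf na_n>0$.*

In particular, the growth of the estimate determines the lower local dimension
$$d(x)=\liminf_{r\to0}\frac{\log\mu(B(x,r))}{\log r}.$$

**Corollary 3.5.** *Under the hypotheses of Theorem 3.4, for $\mu$-almost every $x$ that is not an atom, with probability one,*
$$\limsup_{n\to\infty}\frac{\log|f_n(x)|}{\log(1/a_n)}=1-d(x).$$

*Proof.* Apply the theorem to all rational $\alpha\in(0,1]$. We have $D_\alpha(x)=0$ for $\alpha<d(x)$ and $D_\alpha(x)=\infty$ for $\alpha>d(x)$. Almost everywhere $D_1(x)>0$, which gives $d(x)\le1$ and also the lower bound when $d(x)=1$. The upper bound when $d(x)=0$ follows from $|f_n|\le A/a_n$. ∎

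We can now answer the question of Section 1 for closely spaced bandwidths.

**Theorem 3.6.** *Suppose that $k$ satisfies* (i)–(iii), *that $a_{n+1}/a_n\to1$, and that $\inf na_n>0$. Then the pointwise converse holds if and only if $k(0)\ne0$.*

*If* (iv) *also holds then, whatever the value of $k(0)$, the sequence $f_n(x)$ fails to be bounded in probability at almost every $x$ with respect to the continuous singular part of $F$.*

*Proof.* Assume (iv). By Lemma 3.2 with $\alpha=1$, $Ef_n(x)$ is unbounded almost everywhere for the continuous singular part. Lemma 3.3(A) then gives the last assertion.

If $k(0)\ne0$, then (iv) holds. Moreover $a_nEf_n(x)\to k(0)\mu\{x\}$ by dominated convergence, so $Ef_n(x)$ is also unbounded at every atom. Hence the pointwise converse holds.

If $k(0)=0$, let $\mu$ be the unit mass at the origin. Then $f_n(x)=a_n^{-1}k(x/a_n)$, which tends to zero for every $x$ by (ii). ∎

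The following is a pointwise counterpart of Theorem 3.11 of [14].

**Corollary 3.7.** *Suppose that $k$ satisfies* (i)–(iii) *and $k(0)\ne0$, that $a_{n+1}/a_n\to1$, and that $na_n/\log n\to\infty$. If $f_n(x)$ converges in probability to a real number $g(x)$ at every $x$, then $F$ is absolutely continuous with density $g$. For a continuous function $g$, we have $f_n(x)\to g(x)$ with probability one at each $x$ if and only if $F'=g$ everywhere.*

*Proof.* Under the first hypothesis, $F$ has a density $f$ by Theorem 3.6. Since $|k|$ has an integrable symmetric decreasing majorant, $Ef_n(x)\to f(x)$ at each Lebesgue point of $f$ ([16], Chapter I, Theorem 1.25). By Lemma 3.3(C), $f_n(x)\to f(x)$ with probability one at such a point. Thus $g=f$ almost everywhere, and if $g$ is continuous then $F'=g$ everywhere. Conversely, if $F'=g$ is continuous, then every point is a Lebesgue point of the density $g$. ∎

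The absolute values in Theorem 3.4 cannot be omitted. Let $\mu$ be the Cantor distribution, $\alpha=\log2/\log3$, and $\Phi(u)=(1-|u|)_+$. On the Cantor set, $ca^\alpha\le\Phi_a*\mu\le Ca^\alpha$ for small $a$. For the kernel $k(u)=2L^{-1}\Phi(u/L)-\Phi(u)$ it follows that $k_a*\mu\le(2CL^{\alpha-1}-c)a^\alpha$ there. If $L$ is large, $Ef_n$ tends to $-\infty$ on the whole Cantor set.

Theorem 3.6 also fails in the plane. Take a smooth, compactly supported radial kernel $\kappa(|u|)$ of integral one, with $\kappa(0)>0$ and $\int_0^\infty\kappa(t)\,dt=0$. Let $\mu$ be uniform on the unit circle. At a point of the circle, the mean of the estimate with bandwidth $a$ is
$$\frac1{\pi a^2}\int_0^2\kappa(s/a)(1-s^2/4)^{-1/2}\,ds=O(a),$$
and at any other point it is eventually zero. With $a_n=n^{-1/6}$, Hoeffding's inequality shows that the estimate tends to zero almost surely at each point.

**4. A necessary and sufficient condition for arbitrary bandwidths.** In this section $k$ is symmetric, continuous, of bounded variation and of compact support, with $\int k=1$. Condition (iii) is not assumed. Our counterexamples will satisfy the bandwidth condition of [14],
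$$\sum_n\exp(-cna_n^2)<\infty\quad\text{for all }c>0.\tag{9}$$
Under (9), for every $F$,
$$\sup_x|f_n(x)-Ef_n(x)|\to0\quad\text{with probability one.}\tag{10}$$
This is Lemma 3.1 of [14]. Its proof, by integration by parts and the Dvoretzky–Kiefer–Wolfowitz inequality, does not use the sign of $k$.

We show first that no single $\epsilon$ in (6) serves for all kernels.

**Theorem 4.1.** *Let $\rho>1$, and let $s$ be a positive integer. There are a symmetric $C^\infty$ kernel $k$ of compact support, with*
$$k(0)>0,\qquad\int k=1,\qquad\int u^ik(u)\,du=0\quad(1\le i\le s),$$
*and a continuous singular $F$, with the following property. If the $a_n$ are integer powers of $\rho$, tend to zero and satisfy (9), then with probability one $f_n(x)\to0$ for all $x$.*

*Proof.* Put $q=\rho^N$ and $\eta=1/(q-1)$. Take the integer $N$ so large that $q>2$ and the intervals $J_i=[\rho^i(1-\eta),\rho^i(1+\eta)]$, $i\in\mathbb Z$, are disjoint. Let $\mu$ be the law of $\sum_{j\ge1}\xi_jq^{-j}$, where the $\xi_j$ are independent and equal to $0$ or $1$ with equal probabilities. It has no atoms, and its support is a compact set of Lebesgue measure zero.

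Choose a smooth symmetric $k$ with
$$k=1\ \text{ on }[0,\rho^{-1}(1+\eta)],\qquad k=-1\ \text{ on }J_0\cup\dots\cup J_{N-1},\qquad k=0\ \text{ on }[\rho^N(1-\eta),\infty).$$
The values of $k$ between $J_{-1}$ and $J_0$ are free, and we use them to prescribe its integral and its even moments up to order $s$.

Let $x$ be in the support of $\mu$, and let $a=\rho^{-l}$ with $l\ge N$. The points $y$ whose digits first differ from those of $x$ at place $j$ have measure $2^{-j}$, and for them $|x-y|/a\in J_{l-Nj}$. With $j_0=\lfloor l/N\rfloor$ we get
$$k_a*\mu(x)=-2^{-j_0}+\sum_{j>j_0}2^{-j}=0.$$
Off the support, $k_a*\mu(x)=0$ for all small $a$. So $Ef_n(x)$ is eventually zero at each $x$, and (10) finishes the proof. ∎

For the rest of the section we normalize $k$ to vanish outside $[-1,1]$, and put $A=\sup|k|$. For a finite measure $\nu$, write
$$Q(\nu)=\iint k(x-y)\,d\nu(x)\,d\nu(y),\qquad N(\nu)=\sum_{j\in\mathbb Z}\nu(I_j)^2,\qquad I_j=[j,j+1).$$
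Note that
$$(\nu\times\nu)\{|x-y|\le1\}\le3N(\nu).\tag{11}$$
Call $k$ *superstable* if there is a $c>0$ with $Q(\nu)\ge cN(\nu)$ for every finite nonnegative $\nu$. This is Ruelle's condition [13], written for measures rather than configurations of particles. It holds, for example, if $k$ is the sum of a positive definite function and a continuous nonnegative function that is positive at the origin.

The next two lemmas borrow devices from the theory of Schrödinger operators: the exponential weights of Combes and Thomas [1], and the IMS localization formula ([2], Chapter 3).

**Lemma 4.2.** *If $k$ is superstable and $a_n\to0$, then $Ef_n(x)$ is unbounded at almost every $x$ with respect to the singular part of $\mu$, atoms included.*

*Proof.* Fix $T>0$, and let $\Lambda=\{x:\sup_n|Ef_n(x)|\le T\}$. It suffices to prove that $D_1<\infty$ at the density points of $\Lambda$.

Fix $a=a_n$. Let $\lambda$ and $\lambda'$ be the images under $y\mapsto y/a$ of the restrictions of $\mu$ to $\Lambda$ and to its complement. For $\lambda$-almost every $x\in I_j$,
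$$k*\lambda(x)\le s_j:=Ta+A\lambda'(I_{j-1}\cup I_j\cup I_{j+1}).$$
Choose $\gamma\in(0,1)$ with $6A\gamma\le c/2$. For an integer $z$, put $\phi(x)=e^{-\gamma|x-z|}$. Then $|\phi(y)-\phi(x)|\le2\gamma\phi(y)$ when $|x-y|\le1$. By superstability and (11),
$$cN(\phi\lambda)\le Q(\phi\lambda)\le\int\phi^2\,(k*\lambda)\,d\lambda+6A\gamma N(\phi\lambda).$$
The integral is at most $3N(\phi\lambda)^{1/2}\sum_j\phi(j)s_j$. Since $\lambda(I_z)\le3N(\phi\lambda)^{1/2}$, we obtain
$$\lambda(I_z)\le C\Bigl(Ta+\sum_je^{-\gamma|j-z|}\lambda'(I_j)\Bigr),$$
with $C$ depending only on $k$.

Let $J$ be a compact interval. Sum over those $z$ for which $aI_z$ meets $J$, and let $n\to\infty$. Mass outside any fixed neighborhood of $J$ contributes nothing in the limit, so
$$\mu(J\cap\Lambda)\le C\bigl(T|J|+\mu(J\setminus\Lambda)\bigr).$$
For $J=B(x,r)$, with $x$ a density point of $\Lambda$, this gives $\mu(B(x,r))=O(r)$. ∎

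**Lemma 4.3.** *Suppose that $k(0)\ne0$ and that $k$ is not superstable. For every $\eta>0$ there are $L\ge1$ and a finitely supported probability measure $\nu$ on $[0,L]$ such that $|k*\nu|\le\eta/L$ on the support of $\nu$.*

*Proof.* Suppose that $\nu$ minimizes or maximizes $Q$ among the probability measures on a given finite set. Shifting mass between two points of its support shows that
$$k*\nu=Q(\nu)\quad\text{on the support of }\nu.\tag{12}$$
Also, $Q$ is weakly continuous on probability measures.

Assume first that $k(0)Q(\nu_0)<0$ for some probability measure $\nu_0$. We may take $\nu_0$ to have finite support $\{x_i\}$. Consider the minimum, over probability vectors $(w_i)$, of
$$k(0)\sum_{i,j}w_iw_j\,k(t(x_i-x_j)).$$
It is continuous in $t$, positive at $t=0$, and negative at $t=1$. At a value of $t$ where it vanishes, the minimizing measure satisfies $k*\nu=0$ on its support, by (12). A translate of this measure is as required.

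In the remaining case, $k(0)Q\ge0$ on all finite measures. For the uniform law on $[0,L]$ we have $LQ\to1$ as $L\to\infty$, so $k(0)>0$ and $Q\ge0$. Given a large $L$, choose a finite measure $\nu_0$ with $Q(\nu_0)<L^{-2}N(\nu_0)$.

Fix a smooth $h\ge0$, supported in $[0,1]$, with $\int h^2=1$. Put $\phi_z(x)=L^{-1/2}h((x-z)/L)$. The function
$$H(x,y)=\int\phi_z(x)\phi_z(y)\,dz=1-\tfrac12\int(\phi_z(x)-\phi_z(y))^2\,dz$$
is nonnegative, and it lies in $[1-CL^{-2},1]$ when $|x-y|\le1$. Let $m_z$ be the total mass of $\phi_z\nu_0$. Using (11), for large $L$ we get
$$\int Q(\phi_z\nu_0)\,dz\le CL^{-2}N(\nu_0),\qquad\int m_z^2\,dz=\iint H\,d\nu_0\,d\nu_0\ge\tfrac12N(\nu_0),$$
with $C$ independent of $L$. Hence, for some $z$ with $m_z>0$, the probability measure $\phi_z\nu_0/m_z$ has $Q\le2CL^{-2}$.

Translate this measure to $[0,L]$, approximate it by a finitely supported one, and minimize $Q$ on the resulting finite set. By (12), the minimizer satisfies $0\le k*\nu\le3CL^{-2}$ on its support. For large $L$ this is at most $\eta/L$. ∎

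**Lemma 4.4.** *Under the hypotheses of Lemma 4.3, there are a continuous singular probability measure $\mu$ and numbers $h_j\downarrow0$ such that $h_j^{-1}k_{h_j}*\mu(x)\to0$ for every $x$.*

*Proof.* Start with $\ell_1=1$. Given $\ell_j$, apply Lemma 4.3 with $\eta=\min(2^{-j}\ell_j,|k(0)|/2)$, and contract the resulting measure $\nu$ by the factor $h_j=\ell_j/L\le\ell_j$. This gives a finitely supported probability measure $\nu_j$ on $[0,\ell_j]$ with
$$|k_{h_j}*\nu_j|\le2^{-j}h_j\quad\text{on its support.}\tag{13}$$
Since $|Q(\nu)|\le|k(0)|/2$, the mass $w$ of any atom satisfies $|k(0)|w^2\le|k(0)|/2+A(1-w^2)$. So the atoms of all the $\nu_j$ have mass at most some fixed $w_0<1$.

Let $P_j$ be the support of $\nu_1*\dots*\nu_j$. Choose $\ell_{j+1}\in(0,h_j/2]$ so small that distinct points of $P_j$ are more than $4\ell_{j+1}$ apart, that $\ell_{j+1}\operatorname{card}P_j\le2^{-j}$, and that
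$$|k(u)-k(v)|\le2^{-j}h_j\quad\text{whenever }|u-v|\le2\ell_{j+1}/h_j.\tag{14}$$

Let $\mu$ be the law of $\sum Y_i$, where the $Y_i$ are independent with laws $\nu_i$. Its support consists of the sums $x=\sum x_i$ with $x_i$ in the support of $\nu_i$. This set lies in $P_j+[0,2\ell_{j+1}]$ for every $j$, so it has Lebesgue measure zero. By the separation of $P_j$, the sum $x$ determines all its partial sums. Hence $\mu\{x\}=\prod\nu_i\{x_i\}=0$.

Fix $x=\sum x_i$ in the support, and let $j\ge2$. If $y=\sum y_i$ has a different $(j-1)$th partial sum, then $|x-y|>2\ell_j>h_j$, and $y$ contributes nothing to $k_{h_j}*\mu(x)$. If it has the same partial sum, then $x-y$ differs from $x_j-y_j$ by at most $2\ell_{j+1}$. By independence, (13) and (14),
$$|k_{h_j}*\mu(x)|\le2\cdot2^{-j}h_j.$$
Off the support, $k_{h_j}*\mu(x)$ is eventually zero. ∎

These lemmas yield the characterization announced in Section 1.

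**Theorem 4.5.** *Let $k$ be symmetric, continuous and of bounded variation, vanish outside $[-1,1]$, and have integral one. The pointwise converse holds for every sequence $a_n\to0$ with $\inf na_n>0$ if and only if $k$ is superstable.*

*If $k$ is not superstable and $k(0)\ne0$, then there are a nonincreasing sequence $a_n\to0$ satisfying (9), and a continuous singular $F$, such that with probability one $f_n(x)\to0$ for all $x$.*

*Proof.* Sufficiency follows from Lemma 4.2 and Lemma 3.3(A), whose proof uses only that $k$ is bounded.

Suppose that $k$ is not superstable. If $k(0)=0$, a point mass violates the pointwise converse, as in Theorem 3.6. If $k(0)\ne0$, take $\mu$ and $h_j$ from Lemma 4.4. Let $a_n$ be the smallest $h_j$ that is at least $n^{-1/3}$, and let $a_n=h_1$ if there is none. This sequence is nonincreasing, tends to zero, and satisfies both (9) and $\inf na_n>0$. By Lemma 4.4, $Ef_n(x)\to0$ for every $x$, and (10) gives the result. ∎
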